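# How Far Graph Transformers Can Extrapolate on Minimum Spanning Trees of Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized-Distance Transformer (GDT) of Stoll, Müller and Morris is very expressive in exact arithmetic, and reaches an F1 score of about 0.85 when extrapolating on the minimum spanning tree (MST) task. We determine how far such results can be improved on large sparse Erdős–Rényi graphs with independent edge weights. We allow a fixed head dimension $d\ge2$, $n^{o(1)}$ heads and bits of precision, and arbitrary token-wise computation. We assume that attention outputs are rounded stochastically, that positional embeddings (PEs) and attention biases ignore the weights, and that the bias is constant beyond $\rho$ hops.

If attention scores are at most $n^\alpha$ with $\alpha<2/(d-1)$, the optimal limiting number of mistakes per node at depth $T$ is $(\kappa+o(1))/(\rho T)^3$ as $T\to\infty$, for an explicit absolute constant $\kappa$. The exponent $2/(d-1)$ is sharp: above it, the error is $O(8^{-T})$. If scores, biases and precision are all $o(\log n)$ and the average degree is a large constant, the limiting F1 score is at most $0.84$, while a threshold on the edge's own weight achieves $0.8397$. The lower bounds use no complexity assumption.

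## 1 Introduction

Every token of a graph transformer can attend to every other token, which suggests that these models can escape the locality of message passing. Stoll, Müller and Morris [1] provide two kinds of evidence for their GDT. They prove that it simulates the Generalized-Distance Weisfeiler–Leman algorithm (GD-WL) of [2]. They also train it to mark MST edges on 16-node graphs, and observe an F1 score of about 0.85 on 256 nodes.

These two results are far apart. Distinct edge weights serve as identifiers, so two GD-WL rounds on node and edge tokens reveal the whole weighted graph to every token. In the first round, each node collects its incident weights. In the second, every token sees all these sets. However, the simulation in [1] uses exact arithmetic and one coordinate per color. It does not say whether better PEs, more layers or sharper attention can bring a network of moderate size close to a perfect score.

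**Present work.** We answer this question for sparse random graphs, in the finite-precision model of Section 2.2 with fixed head dimension $d\ge 2$ and $n^{o(1)}$ heads and bits. There are three regimes.

1. With scores up to $n^\alpha$ and $\alpha<2/(d-1)$, the optimal error decays cubically in the depth. We find the leading constant, which no weight-independent absolute PE can change.
2. With $\alpha>2/(d-1)$, the error decays at least exponentially in the depth.
3. With scores, biases and precision $o(\log n)$, at large average degree, the optimal F1 score is essentially that of a weight threshold.

*In this model, global attention improves the leading-order MST error over masked local attention only when its scores grow polynomially with the graph.*

**Related work.** Sanford et al. [3] show that exact connectivity and MST computations need logarithmic transformer depth, assuming a conjecture on massively parallel computation. Bechler-Speicher et al. [4] give further conditional depth bounds that depend on the tokenization. The closest unconditional results concern fixed networks, whose attention disperses [5] and whose outputs converge on random graphs [6]. A known remedy for dispersion is to multiply the scores by $\log n$ [7]. Our main lower bound covers this remedy, polynomially large scores up to a sharp exponent, and networks redesigned for each $n$. On the positive side, Nerem et al. [8] use random colors to detect MST edges certified by a cut with a small side. Our first construction is similar in spirit. We know of no earlier matching bounds for the error as a function of depth.

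Several of our tools come from elsewhere. Polynomial approximation of attention appears in [9], attention coresets in [10], and geometric bounds on the approximate rank of attention in [11]. We need a summary of attention that has polylogarithmic dependence on the accuracy and tolerates deleted tokens. We obtain it from the cap covering of Arya, da Fonseca and Mount [12] and the peeling method of Agarwal, Har-Peled and Yu [13]. The description of the MST through infinite clusters follows Aldous and Steele [14]. The near-critical branching limit in Lemma 8 is classical [15], and we rederive the case we need. The doubling construction uses graph exponentiation [16].

## 2 The GDT on the MST task

### 2.1 The task

Fix $c>1$. Let $G\sim G(n,c/n)$, with independent edge weights $w_e$ uniform on $[0,1]$. Set $y_e=1$ if $e$ belongs to the minimum spanning forest, and $y_e=0$ otherwise. For predictions $\hat y_e\in\{0,1\}$, define
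$$\mathrm{err}_n=\frac1n\,\mathbb E\,\#\{e:\hat y_e\ne y_e\},\qquad \mathrm{F1}_n=\frac{2\,\mathbb E\sum_e\hat y_ey_e}{\mathbb E\sum_e(\hat y_e+y_e)}.$$
Thus $\mathrm{F1}_n$ is the F1 score of the positive class, pooled over the test distribution.

Let $\theta=\theta(t)$ be the largest solution of $\theta=1-e^{-t\theta}$, and put
$$m(\tau)=\frac12\int_0^\tau\big(1-\theta(t)^2\big)\,dt=\theta(\tau)+\frac\tau2\big(1-\theta(\tau)\big)^2 .$$
The second equality follows by differentiation, and gives $m(\infty)=1$. The forest has $(m(c)+o(1))n$ edges in expectation.

### 2.2 Defining the networks

**Tokenization.** We use the edge-level tokenization of [1]. The token graph $G'$ has one token for each node and each edge of $G$, and two tokens are adjacent if they share a node. Distances between tokens refer to $G'$. There is also a `[cls]` token outside $G'$.

**Token-wise maps.** The initial state of token $i$ is any function of the unweighted graph $G$, of $i$, and, for an edge token, of its own weight. This covers every absolute PE computed from $G$, including unique identifiers. Each layer replaces a token's state by any function of that state and the token's rounded attention outputs. The prediction $\hat y_e$ is any function of the final state of $e$. These maps need only be measurable.

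**Attention.** There are $T$ layers with $h$ heads each. A head maps the state of token $i$ to vectors $q_i,k_i,v_i\in\mathbb R^d$ and computes
$$o_i=\frac{\sum_j\exp(q_i\cdot k_j+B_{ij})\,v_j}{\sum_j\exp(q_i\cdot k_j+B_{ij})}.$$
The network has *score bound* $\Lambda\ge1$ if $|q_i\cdot k_j|\le\Lambda$ always holds.

The bias $B_{ij}\in[-\infty,\infty)$ may depend on $G$, the layer and the head, and no row is entirely $-\infty$. The network has *reach* $\rho\ge1$ if, in each head, $B_{ij}$ takes a common value $B_\infty$ on all pairs of tokens of $G'$ at distance greater than $\rho$. Among the variants in [1], NoPE, RWSE, LPE and SPE have reach 1. RRWP with walks of length at most $\rho$ has reach $\rho$.

**Precision.** At *precision* $p\ge1$, the entries of $q_i,k_i,v_i$ lie in $\mathbb D_p=2^{-p}\mathbb Z\cap[-2^p,2^p]$. Each coordinate $o$ of an attention output is rounded to $2^{-p}\lfloor2^po+\xi\rfloor$, where $\xi$ is a fresh uniform variable in $[0,1)$. Our lower bounds therefore also apply to guarantees that must hold for every choice of rounding up or down.

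### 2.3 The optimal error at a given depth

Fix $c>1$, $d\ge2$ and $\rho\ge1$. Consider all sequences of networks, one for each $n$, with depth $T$, head dimension $d$, reach $\rho$, score bound $n^\alpha$, and $h,p\le n^{o(1)}$. Let $\mathrm{Err}(T,\alpha)$ be the infimum of $\liminf_n\mathrm{err}_n$ over these sequences.

For $x>0$, let $V_x,V_x'$ be independent variables in $[0,1]$ with $\Pr(V_x>v)=\Pr(V'_x>v)=(1-v)^{1/(e^x-1)}$. Write $\psi(z)=\min(z,1-z)$ and define
$$\kappa=2\int_0^\infty\Big(\frac{x}{1-e^{-x}}\Big)^2\,\mathbb E\,\psi(V_xV_x')\,dx\ \in(0,\infty).$$

**Theorem 1.** *For fixed $c>1$, $d\ge2$ and $\rho\ge1$, the following holds as $T\to\infty$.*

1. *If $0<\alpha<2/(d-1)$, then*
$$\mathrm{Err}(T,\alpha)=\frac{\kappa+o(1)}{(\rho T)^3}.$$
*The upper bound is achieved by networks that do not depend on $n$, use no absolute PE, and have zero scores and biases in $\{0,-\infty\}$.*

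2. *If $\alpha>2/(d-1)$, then $\mathrm{Err}(T,\alpha)=O(8^{-T})$. This is achieved with NoPE, a number of heads independent of $n$, and precision $O_T(\log n)$.*

In terms of F1, the optimal limiting value in the first case is $1-\frac{\kappa+o(1)}{2m(c)(\rho T)^3}$. The proof is in Appendix D, and we outline it here.

The difficulty is that every output depends on every weight. We show that all a head can learn from distant tokens is contained in one shared string of about $\Lambda^{(d-1)/2}$ bits. Below the threshold, these strings are much shorter than $n$. Once they are fixed, the network is a local rule of radius $r=\rho T$. Concentration then shows that the best string is no better than a fixed one, up to $o(n)$ mistakes.

A local rule is mainly uncertain about $e$ when $cw_e$ is within $O(1/r)$ of the critical value 1 and lighter paths of length $r$ leave both endpoints. Each of these three conditions costs a factor of order $1/r$, which explains the cubic law.

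> **Insight 1:** Below the score threshold, absolute PEs of the unweighted graph do not affect the leading-order error. A relative PE of reach $\rho$ can divide it by $\rho^3$, and no more.

Above the threshold, a head can single out any one of $n$ keys on a sphere. Tokens can then look up other tokens by their weights, and each layer doubles the radius they see.

> **Insight 2:** At fixed head dimension, the cubic law survives every subpolynomial rescaling of the scores. It ends at the exponent $2/(d-1)$.

## 3 The power of networks without rescaling

A trained network with bounded inputs and finite biases, applied unchanged to larger graphs, has bounded scores and biases. At fixed precision, it faces a much lower ceiling. Define
$$\varphi_*=\max_{\tau\ge0}\frac{2m(\tau)}{1+\tau/2}=0.8397\ldots,$$
where the maximum is attained at $\tau_*\approx1.88$.

**Theorem 2.** *For every $\varphi>\varphi_*$, and in particular for $\varphi=0.84$, there is a $c_0$ such that the following holds for all fixed $c\ge c_0$, $d\ge2$ and $\rho\ge1$. Every sequence of networks as in Section 2.2 with*
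$$T,h\le n^{o(1)}\qquad\text{and}\qquad \Lambda,\ p,\ \sup|B_{ij}|=o(\log n)$$
*satisfies $\limsup_n\mathrm{F1}_n\le\varphi$. Conversely, for $c\ge\tau_*$, the rule $\hat y_e=\mathbf 1[w_e<\tau_*/c]$ has limiting F1 score at least $\varphi_*$.*

The condition on the biases cannot be relaxed to $O(\log n)$, because the networks in Theorem 1(1) still work with $-3\ln n$ in place of $-\infty$.

> **Insight 3:** On large random graphs of large average degree, an F1 score near 0.84 can be reached without looking at any other edge.

**Comparison with the reported results.** In the MST results of [1] for the base models, no absolute PE beats NoPE (93.29), while RRWP reaches 96.04. At 256 nodes the score is about 85. Both observations resemble the theorems above. They are not consequences of them: our results are asymptotic, and the graph generator and number format in [1] differ from ours. They do suggest including the weight threshold as a baseline.

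## 4 Limitations

We fix the head dimension and average degree, and let $n\to\infty$ before $T\to\infty$. The constants deteriorate quickly with $d$, so the lower bounds give no numerical guarantee at benchmark sizes. They do not cover PEs or biases computed from the weights, or relative PEs of unbounded reach. They also exclude networks that depend on exact deterministic rounding at near-ties. We prove no lower bound above the score threshold and leave the case $\alpha=2/(d-1)$ open.

## 5 Conclusion

In the model studied here, the accuracy attainable on the MST task is governed by the magnitude of the attention logits. Sublogarithmic logits and precision give a ceiling of about 0.84 at large degree. Logarithmic biases permit a cubic depth law, and this law is optimal until the scores reach $n^{2/(d-1)-o(1)}$. Equivalence with the GD-WL does not distinguish these regimes.

## A Background

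**Random graphs.** We use two standard facts about $G(n,t/n)$ for fixed $t$ [17].

- **(R1)** The neighborhoods of any fixed radius around two fixed nodes are disjoint with probability $1-o(1)$. They converge in law to those of the roots of two independent Poisson($t$) Galton–Watson trees.
- **(R2)** In probability, the largest component has $(\theta(t)+o(1))n$ nodes and all others have $o(n)$. Hence two fixed nodes are connected with probability $\theta(t)^2+o(1)$.

Call $G$ *tame* if its maximum degree is at most $\ln n$. This fails with probability $n^{-\omega(1)}$, so we ignore graphs that are not tame. If $G$ is tame, then $G'$ has $n^{1+o(1)}$ tokens, and its balls of fixed radius have polylogarithmic size.

**Branching processes.** Fix $t\in(0,c)$. Take a Poisson($c$) Galton–Watson tree with independent uniform edge weights, and call an edge *open* if its weight is below $t/c$. Let $Z_r$ count the nodes of generation $r$ joined to the root by open edges. This is a Poisson($t$) branching process, so $\pi_r:=\Pr(Z_r>0)$ decreases to $\theta$.

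Let $\Theta$ be the probability that the root's open cluster is infinite, conditional on the unweighted tree. Then $\mathbb E\Theta=\theta$. The subtrees below the $Z_r$ nodes give independent copies $\Theta_1,\dots,\Theta_{Z_r}$ of $\Theta$. Put
$$Y_r=1-\prod_{i\le Z_r}(1-\Theta_i),\qquad \bar Y_r=1-(1-\theta)^{Z_r}.$$
Both are conditional probabilities that the root's cluster is infinite. For $\bar Y_r$, we condition on the first $r$ weighted generations. For $Y_r$, we also condition on the entire unweighted tree. With primes denoting an independent copy, define
$$Q_r=Y_rY_r',\quad \bar Q_r=\bar Y_r\bar Y_r',\quad \beta_r=\frac12\int_0^c\mathbb E\psi(Q_r)\,dt,\quad \bar\beta_r=\frac12\int_0^c\mathbb E\psi(\bar Q_r)\,dt.$$

**Caps.** A *cap of width $\varepsilon$* of a convex body $P$ is a set $\{x\in P:u\cdot x\ge\max_{z\in P}u\cdot z-\varepsilon\}$, where $u$ is a unit vector.

**Lemma 3** ([12, Lemma 3.1]). *For each $d$ there are constants $\varepsilon_0,\lambda>0$ with the following property. Let $P\subset\mathbb R^d$ be a convex body lying between the balls of radii $1/(2d)$ and $1/2$ about the origin, and let $0<\varepsilon\le\varepsilon_0$. Then there are $O_d(\varepsilon^{-(d-1)/2})$ centrally symmetric convex bodies $W_i\subseteq P$ and caps $H_i$ such that:*

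- *$H_i$ lies in the dilation of $W_i$ by the factor $\lambda$ about its center;*
- *every cap $H$ of width $\varepsilon$ satisfies $W_i\subseteq H\subseteq H_i$ for some $i$.*

## B Proving that attention is local up to a short string

Throughout, $d\ge2$ and $\Lambda\ge1$. Given keys $k_1,\dots,k_L\in\mathbb R^d$, call $q$ *admissible* if all scores $q\cdot k_j$ lie in $[-\Lambda,\Lambda]$.

**Lemma 4.** *There is a constant $C=C(d)\ge1$ with the following property. For all keys and all $s\ge1$, there are a set $K\subseteq[L]$ and a family $\mathcal S$ of subsets of $[L]$, both of size $O_d(\Lambda^{(d-1)/2})$, such that for every admissible $q$ with largest score $\mu$:*

1. *some $j\in K$ has score at least $\mu-Cs$;*
2. *some $S\in\mathcal S$ contains every $j$ with score at least $\mu-s$, and no $j$ with score below $\mu-Cs$.*

*Proof.* Let $P$ be the convex hull of the keys, and work in its affine hull. The claim is trivial if $P$ is a point. Lemma 3 is trivial for a segment, and a smaller dimension only improves its count. By John's theorem, an affine change of coordinates puts $P$ in the position required by Lemma 3. The score becomes an affine function $x\mapsto u\cdot x+\mathrm{const}$. It varies by at most $2\Lambda$ on $P$, so $\|u\|\le2d\Lambda$.

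Apply Lemma 3 for each $\varepsilon\in\{\varepsilon_0,\varepsilon_0/2,\varepsilon_0/4,\dots\}$ with $\varepsilon\ge1/(2d\Lambda)$. Let $\mathcal S$ consist of $[L]$ and the sets $\{j:k_j\in H_i\}$. Write the center of each $W_i$ as a convex combination of at most $d+1$ keys. Let $K$ consist of their indices and one arbitrary index. The size bounds follow by summing a geometric series.

If $\|u\|\le s/\varepsilon_0$, the scores vary by at most $s/\varepsilon_0$. Then any $j\in K$ and $S=[L]$ suffice.

Otherwise, one of our scales satisfies $s/\|u\|\le\varepsilon<2s/\|u\|$. Let $H$ be the cap of width $\varepsilon$ in direction $u$. It contains all keys of score at least $\mu-s$, and the score on $H$ is at least $\mu-2s$. Choose $i$ with $W_i\subseteq H\subseteq H_i$. One of the keys representing the center of $W_i$ has score at least $\mu-2s$, which proves (1). The score varies by at most $2s$ on $W_i$, and hence by at most $2\lambda s$ on $H_i$. Since $H_i$ contains a key of score $\mu$, this proves (2). ∎

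**Lemma 5.** *Let $k_j,v_j\in\mathbb D_p^d$ for $j\in[L]$, let $\Delta\ge1$ be an integer, and let $0<\varepsilon\le1/2$. These data have a summary of*
$$O_d\big(\Delta\,\Lambda^{(d-1)/2}\,(p+\log(L/\varepsilon))^{d+2}\big)$$
*bits with the following property. Suppose a decoder receives the summary, an admissible $q$, and the triples $(j,k_j,v_j)$ for $j$ in a set $N$ with $|N|\le\Delta$. Then it can approximate each coordinate of*
$$A(q,N)=\sum_{j\notin N}e^{q\cdot k_j}(1,v_j)$$
*within $\varepsilon A_0$, where $A_0$ is the first coordinate of $A(q,N)$. The decoder depends only on $d,p,L,\Delta,\Lambda,\varepsilon$.*

*Proof.* **Peeling.** Repeat the following $\Delta+1$ times: apply Lemma 4 with $s=1$ to the remaining keys, store the triples indexed by $K$, and remove them. Let $J$ be the set of indices left. If $J$ is empty, the decoder computes $A$ exactly.

Otherwise, let $\mu=\max_{j\in J}q\cdot k_j$. One of the $\Delta+1$ removed sets is disjoint from $N$, so $A_0\ge e^{\mu-C}$. The decoder can add the stored terms outside $N$ and subtract the terms in $N\cap J$ exactly. It therefore suffices to approximate
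$$A^J=\sum_{j\in J}e^{q\cdot k_j}(1,v_j)$$
within $\varepsilon e^{\mu-C}$.

**Moments.** Apply Lemma 4 to $J$ with $s=1$ and store the keys in $K$. They give the decoder a number $\hat\mu\in[\mu-C,\mu]$.

Now put $s=C+\ln(2^{p+2}L/\varepsilon)$, and let $D$ be the least even integer with $D\ge15Cs$. Take the family $\mathcal S$ that Lemma 4 gives for $J$ and this $s$. For each $S\in\mathcal S$ and each monomial $f$ of degree at most $D$, store $\sum_{j\in S}f(k_j)(1,v_j)$ exactly. This takes $O_d(s^d)$ numbers of $O_d(s^2)$ bits per set, which gives the claimed size. The decoder can now evaluate such a sum for every polynomial $f$ of degree at most $D$.

**Decoding.** Call $S$ *narrow* if
$$\sum_{j\in S}(q\cdot k_j-\hat\mu)^D\le L(Cs)^D.$$
The decoder can test this condition. The set $S_0$ provided by Lemma 4(2) is narrow. Since $D\ge\log_2L$, all members of a narrow set satisfy $|q\cdot k_j-\hat\mu|\le2Cs$.

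On $[-2Cs,2Cs]$, the degree-$D$ Taylor polynomial of the exponential has error at most $e^{2Cs}(2eCs/D)^{D+1}\le e^{-s}$. Put $\zeta=Le^{\mu-s}$. Expanding at $\hat\mu$, the decoder estimates the mass $\sum_{j\in S}e^{q\cdot k_j}$ of every narrow set within $\zeta$. It estimates the other coordinates of the sum over $S$ within $2^p\zeta$.

The decoder selects the narrow set with the largest estimated mass. The set $S_0$ omits mass at most $\zeta$ from $J$, so the selected set omits at most $3\zeta$. Its estimate is thus within $4\cdot2^p\zeta=\varepsilon e^{\mu-C}$ of $A^J$ in every coordinate. ∎

**Lemma 6.** *Consider a sequence of networks as in Theorem 1(1), with $r=\rho T$, or as in Theorem 2, with $r=0$. There is a $\gamma>0$, and a prediction rule $\hat y^\sigma(G,\xi,w)$ for each bit string $\sigma$ of length at most $n^{1-\gamma}$, such that:*

1. *$\hat y_e^\sigma$ depends on $w$ only through the edges within distance $r$ of $e$;*
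2. *$\mathbb E\min_\sigma\#\{e:\hat y_e^\sigma\ne\hat y_e\}=o(n)$.*

*Here $\xi$ denotes the collection of all rounding variables.*

*Proof.* Consider Theorem 1(1) first. For a token $i$ of $G'$, let $N_i$ be its ball of radius $\rho$. Then $|N_i|\le\Delta$ for some polylogarithmic $\Delta$. The denominator and numerator of $o_i$ form the vector
$$\sum_{j\in N_i\cup\{\texttt{[cls]}\}}e^{q_i\cdot k_j+B_{ij}}(1,v_j)+e^{B_\infty}A(q_i,N_i),\tag{1}$$
where the sum defining $A$ ranges over the tokens of $G'$.

Run the network. For each head of each layer, record the key and value of `[cls]`, and the summary of Lemma 5 with $\varepsilon=2^{-2p}n^{-3}$. The resulting string $\sigma_*$ has length at most $n^{\alpha(d-1)/2+o(1)}$. This is at most $n^{1-\gamma}$ for some $\gamma>0$ and all large $n$.

For an arbitrary string $\sigma$, define $\hat y^\sigma$ by running the network on the tokens of $G'$ with the same $\xi$. In this run, evaluate (1) using the decoder and the data in $\sigma$, and use a default value whenever a step is undefined. For fixed $G,\xi,\sigma$, each layer moves information by at most $\rho$ hops. This proves the first claim.

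Given the true states and $\sigma_*$, each coordinate of (1) is approximated within $\varepsilon$ times the denominator. Each coordinate of $o_i$ is then approximated within $4\cdot2^p\varepsilon$. Two numbers $o,\tilde o$ round differently under a fresh common $\xi$ with probability at most $2^p|o-\tilde o|$, which here is at most $4n^{-3}$. There are $n^{1+o(1)}$ roundings. With probability $1-n^{-2+o(1)}$ they all agree, and then induction on the layers gives $\hat y^{\sigma_*}=\hat y$.

For Theorem 2, use $N_i=\varnothing$ in (1). This amounts to replacing the biases to nearby tokens by $B_\infty$, so each simulated token uses only its own state and $\sigma$. The replacement changes (1) by at most $n^{o(1)}$, while the denominator is at least $n^{1-o(1)}$. Given the true states, each rounding therefore differs with probability at most $n^{-1+o(1)}$.

With the string $\sigma_*$, a simulated token keeps its true state unless one of its own $Thd\le n^{o(1)}$ roundings differs. Hence only $n^{o(1)}$ predictions differ in expectation. ∎

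## C The error of local rules

Recall that $y_e=0$ if and only if a path of lighter edges joins the endpoints of $e$. Define the truncated label $y_e^R$ to be $0$ if each endpoint starts a path of $R$ edges lighter than $e$, and $1$ otherwise.

**Lemma 7.** *We have $\lim_{R\to\infty}\limsup_n\frac1n\mathbb E\#\{e:y_e^R\ne y_e\}=0$. Moreover, let $\hat y$ satisfy the conclusion of Lemma 6 with radius $r$. Then for every loss $\ell:\{0,1\}^2\to\mathbb R$,*
$$\liminf_n\frac1n\mathbb E\sum_e\ell(\hat y_e,y_e)\ \ge\ \frac12\int_0^c\mathbb E\min_{b\in\{0,1\}}\big[Q_r\,\ell(b,0)+(1-Q_r)\,\ell(b,1)\big]\,dt.\tag{2}$$

*Proof.* Condition on $e\in E(G)$ and $w_e=t/c$. The lighter edges form $G(n,t/n)$ with the pair $e$ removed, whose law is within total variation distance $O(1/n)$ of $G(n,t/n)$. By (R1) and (R2),
$$\Pr(y_e^R=0)\to\pi_R^2,\qquad\Pr(y_e=0)\to\theta^2.$$
With probability $1-o(1)$, no lighter path of length at most $R$ joins the endpoints. In that case $y_e=0$ implies $y_e^R=0$. Thus $\Pr(y_e^R\ne y_e)\to\pi_R^2-\theta^2$. The first claim follows by bounded convergence, first in $n$ and then in $R$.

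For (2), fix $R\ge r$, a tame $G$, and $\xi$. Put $X_\sigma=\sum_e\ell(\hat y_e^\sigma,y_e^R)$. Changing one weight changes only polylogarithmically many terms. By McDiarmid's inequality, $X_\sigma$ is subgaussian with variance proxy $n^{1+o(1)}$. There are at most $2^{n^{1-\gamma}+1}$ strings, so the subgaussian maximal inequality gives
$$\mathbb E_w\min_\sigma X_\sigma\ge\min_\sigma\mathbb E_wX_\sigma-n^{1-\gamma/2+o(1)}.$$
Locality gives, for each fixed $\sigma$,
$$\mathbb E_wX_\sigma\ge\sum_e\mathbb E_w\min_b\ \mathbb E\big[\ell(b,y_e^R)\ \big|\ G,\text{ weights within distance }r\text{ of }e\big].$$

Each summand is a bounded function of the unweighted radius-$R$ neighborhood of $e$. By (R1), this neighborhood converges to that of an edge joining two independent Poisson($c$) trees. Also, $\mathbb E|E(G)|/n\to c/2$, and $t=cw_e$ is uniform on $[0,c]$. The expectation of the sum, divided by $n$, therefore converges to the right side of (2) with "infinite cluster" replaced by "cluster reaching generation $R$" in the definition of $Q_r$.

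These conditional probabilities decrease to $Q_r$ as $R\to\infty$. Together with Lemma 6(2) and the first claim, this proves (2). ∎

**Lemma 8.** *For every $c>1$, both $r^3\beta_r$ and $r^3\bar\beta_r$ converge to $\kappa$, and $0<\kappa<\infty$.*

*Proof.* Both integrands vanish for $t\le1$. We substitute $t=1+x/r$ and study $r^2\mathbb E\psi(\bar Q_r)$ and $r^2\mathbb E\psi(Q_r)$.

**A recursion.** For $u_0\in(0,1]$, the numbers $u_j=\mathbb E[1-(1-u_0)^{Z_j}]$ satisfy $u_{j+1}=1-e^{-tu_j}$. Equivalently,
$$\frac1{u_{j+1}}=\frac1{tu_j}+\frac12+g(tu_j),\qquad g(z)=\frac12\coth\frac z2-\frac1z.\tag{3}$$
The function $g$ is increasing and satisfies $0\le g(z)\le z/12$. The choice $u_0=1$ gives $u_j=\pi_j$. Applying (3) to the fixed point $\theta$ gives $\theta\le2(t-1)$, and $\theta\sim2(t-1)$ as $t\downarrow1$.

**Domination.** Since $\pi_j\ge\theta$, equation (3) yields $1/\theta-1/\pi_{j+1}\le(1/\theta-1/\pi_j)/t$. Hence $\pi_r\le\theta/(1-t^{-r})$. For $1<t\le c$ we also have $t^{-r}\le e^{-x/c}$.

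The function $\psi$ is concave, and $\mathbb E[Q_r\mid Z_r,Z_r']=\bar Q_r$. Moreover, $\psi(\bar Q_r)\le\mathbf 1[Z_r,Z_r'>0]-\bar Q_r$. Therefore
$$r^2\mathbb E\psi(Q_r)\le r^2\mathbb E\psi(\bar Q_r)\le r^2(\pi_r^2-\theta^2)\le4x^2\big((1-e^{-x/c})^{-2}-1\big).$$
The last expression is integrable on $(0,\infty)$.

**The limit for $\bar Q_r$.** Fix $x>0$. Iterating (3) gives
$$\frac1{u_r}=\frac{t^{-r}}{u_0}+\sum_{j<r}t^{-(r-1-j)}\Big(\frac12+g(tu_j)\Big).$$
The same formula shows that $1/u_j\ge je^{-x}/2$ for $j\le r$. The terms involving $g$ thus contribute $O_x(\log r)$, and
$$\frac1{ru_r}=\frac{t^{-r}}{ru_0}+\frac{1-e^{-x}}{2x}+o(1).$$
Taking $u_0=1$ gives $r\pi_r\to2x/(1-e^{-x})$.

Next take $u_0=1-(1-\theta)^k$ for an integer $k\ge1$, so that $ru_0\to2kx$. With $\nu=1/(e^x-1)$, we obtain
$$\mathbb E\big[(1-\bar Y_r)^k\mid Z_r>0\big]=1-\frac{u_r}{\pi_r}\longrightarrow\frac{\nu}{\nu+k}=\mathbb E(1-V_x)^k.$$
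Moments determine laws on $[0,1]$, so $\bar Y_r$ conditioned on $Z_r>0$ converges in law to $V_x$. Consequently,
$$r^2\,\mathbb E\psi(\bar Q_r)\longrightarrow\Big(\frac{2x}{1-e^{-x}}\Big)^2\,\mathbb E\psi(V_xV_x')>0.$$

**Knowing the unweighted tree does not help.** The variable $\Theta$ satisfies
$$\Theta=1-\prod_{i\le N}\Big(1-\frac tc\,\Theta_i\Big),\tag{4}$$
where $N$ is Poisson($c$) and the $\Theta_i$ are independent copies of $\Theta$. Thus $\Theta\le\frac tc\sum_{i\le N}\Theta_i$, and
$$\mathbb E\Theta^2\le\frac{t^2}{c}\,\mathbb E\Theta^2+t^2\theta^2.$$
For fixed $x$ we have $t^2/c\to1/c<1$, so $\operatorname{Var}\Theta=O(r^{-2})$.

The variance of a product of independent $[0,1]$-valued variables is at most the sum of their variances. Conditioning on $Z_r$ and using Cauchy–Schwarz, we get
$$\mathbb E|Y_r-\bar Y_r|\le\sqrt{\operatorname{Var}\Theta}\ \mathbb E\sqrt{Z_r}\le\sqrt{\operatorname{Var}\Theta\cdot\pi_r\,t^r}=O(r^{-3/2}).$$
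It follows that $\mathbb E|Q_r-\bar Q_r|\le2\theta\,\mathbb E|Y_r-\bar Y_r|=o(r^{-2})$. Since $\psi$ is 1-Lipschitz, both rescaled integrands have the same limit. Dominated convergence completes the proof. ∎

## D Proofs of Sections 2 and 3

### D.1 Proof of Theorem 1

**Lower bound.** Lemmas 6 and 7, with $\ell(b,y)=\mathbf 1[b\ne y]$, give $\mathrm{Err}(T,\alpha)\ge\beta_{\rho T}$ for $\alpha<2/(d-1)$. Lemma 8 gives the asymptotics.

**The rule used in both constructions.** Fix $r\ge1$ and $\delta>0$. Suppose the edges within distance $r$ of $e$ form a tree. Compute $Z_r$ and $Z_r'$ on the two sides of $e$, treating the edges lighter than $e$ as open. Let $\hat Q$ be $\bar Q_r$ with $\theta$ evaluated at $c\lceil M_0w_e\rceil/M_0$, for a large integer $M_0$. Predict $0$ if and only if $\hat Q>1/2$.

By (R1) and the first claim of Lemma 7, the limiting error of this rule can be computed on the two joined trees. There, its conditional error probability is at most $\psi(\bar Q_r)+2|\hat Q-\bar Q_r|$. Since $\theta$ is continuous, the rule makes at most $\bar\beta_r+\delta$ mistakes per node in the limit, once $M_0$ is large enough.

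Give each edge the *label* $a_e=\lceil Mw_e\rceil$, where $M$ is a multiple of $M_0$. The *star* of a node is the set of labels of its incident edges. Call $e$ *regular* if the edges within distance $r$ of $e$ form a tree with at most $\Delta$ edges and distinct labels. For large $\Delta$, and then large $M$, the expected number of irregular edges is at most $(\delta+o(1))n$.

For a regular edge, its own label and the stars of the node tokens within distance $r$ determine this tree and the order of its weights. They therefore suffice to evaluate the rule. It remains to collect these stars.

**Construction for part 1.** Let $T\ge2$ and $r=\rho(T-1)$. Choose $M$ and $p$ independent of $n$, with $2^p\ge2\Delta+1$. Set all scores to zero, and use biases in $\{0,-\infty\}$ to average over balls in $G'$. These masks are functions of adjacency for $\rho=1$, and of RRWP in general.

An average of at most $2^p$ bits is either $0$ or at least $2^{-p}$, and rounding preserves this distinction. With enough heads, a layer can therefore compute a union of sets stored as bit vectors.

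In the first layer, node tokens collect their stars using balls of radius 1. In each later layer, every token takes the union of the families of stars held within distance $\rho$. After $T$ layers, every regular edge has the stars it needs. The limiting error is at most $\bar\beta_{\rho(T-1)}+2\delta$. Take $\delta=T^{-4}$ and apply Lemma 8.

If we replace $-\infty$ by $-3\ln n$, each output changes by at most $n^{-2+o(1)}$. With probability $1-n^{-1+o(1)}$, no rounding changes. This proves the remark after Theorem 2.

**Construction for part 2.** Let $T\ge2$ and $r=2^{T-2}$. Choose $\gamma>0$ with $2(1+\gamma)/(d-1)<\alpha$, and take $M\sim n^{1+\gamma}$. Now also require that the labels within distance $r$ of a regular edge are unique in all of $G$. This excludes only $o(n)$ further edges in expectation.

A family of stars involving at most $\Delta$ labels has an integer code of $O_\Delta(\log n)$ bits. Tokens whose data exceed these bounds send zero, which does not affect regular edges. We take $p$ to be a sufficiently large multiple of $\log n$.

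The first two layers average over balls of radius 1. Such a ball contains exactly one node token if its center is a node, and exactly two if its center is an edge. Averaging the indicator of node tokens thus reveals the size of the ball, so integer sums can be recovered from rounded averages.

In layer 1, each edge sends $a_e,a_e^2,\dots,a_e^\Delta$, and nodes recover their stars from the power sums. In layer 2, each node sends the code of its star and the square of that code. Each edge then recovers the stars of both endpoints.

The remaining layers use heads with zero bias. Choose unit vectors $z_1,\dots,z_M\in\mathbb R^d$ at pairwise distance $\Omega_d(M^{-1/(d-1)})$, which exist by the usual packing argument. Each edge token $f$ uses the key $z_{a_f}$, and its value is the code of its family of stars. Other tokens use the key $0$. To look up label $a$, a token uses the query $\frac12n^\alpha z_a$.

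If this label is unique, the score of its edge exceeds all others by
$$\Omega\big(n^\alpha M^{-2/(d-1)}\big)=n^{\Omega(1)}.$$
This remains true after rounding keys and queries to $\mathbb D_p$, and all scores are at most $n^\alpha$ in absolute value. The output is within $o(1)$ of the desired integer code, which is therefore recovered exactly.

Using $\Delta$ heads, each edge looks up all the edges it knows. Its known radius is 1 after layer 2, and doubles in every later layer. The limiting error is at most $\bar\beta_{2^{T-2}}+2\delta$. Taking $\delta=8^{-T}$ and applying Lemma 8 gives $O(8^{-T})$. ∎

In both constructions, the token-wise maps after the initial quantization of the weights are finite tables. They can thus be realized by two-layer ReLU MLPs if, as in the simulation proof of [1], LayerNorm is omitted. In part 1, these MLPs are independent of $n$.

### D.2 Proof of Theorem 2

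Use the loss $\ell(b,y)=\varphi(b+y)-2by$. Then $\mathrm{F1}_n\le\varphi$ if and only if the expected total loss is nonnegative. By Lemmas 6 and 7 with $r=0$, it suffices to show that
$$I(c)=\varphi\,m(c)-\frac12\int_0^c\mathbb E\big(2(1-\Theta\Theta')-\varphi\big)_+\,dt$$
is positive for large $c$.

Equation (4) and the Poisson generating function give
$$\mathbb E(1-\Theta)^2=(1-\theta)^2\exp\Big(\frac{t^2}c\,\mathbb E\Theta^2\Big).$$
Hence $\operatorname{Var}\Theta\le e^{t^2/c}-1$, which tends to zero as $c\to\infty$ for fixed $t$. The integrand in $I(c)$ is bounded by the integrable function $2(1-\theta^2)$. By dominated convergence and the monotonicity of $\theta$,
$$I(c)\longrightarrow\varphi-\frac12\int_0^\infty\big(2(1-\theta^2)-\varphi\big)_+\,dt=\min_{\tau\ge0}\Big[\varphi\Big(1+\frac\tau2\Big)-2m(\tau)\Big].$$
This limit is positive exactly when $\varphi>\varphi_*$.

For $\varphi=0.84$, the minimum occurs at $\theta(\tau)^2=0.58$, that is, at $\tau=1.8825\ldots$. There we have $2m(\tau)=1.6301\ldots<1.6306\ldots=0.84\,(1+\tau/2)$, so $\varphi_*<0.84$.

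Finally, consider the rule $\mathbf 1[w_e<\tau_*/c]$. In expectation, it selects $(\tau_*/2+o(1))n$ edges. By (R2), $(m(\tau_*)+o(1))n$ of them lie in the forest. Its F1 score therefore converges to $2m(\tau_*)/(m(c)+\tau_*/2)$, which is at least $\varphi_*$ because $m(c)\le1$. ∎
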